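\documentclass[10pt]{elsarticle}
\usepackage[margin=1.85cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{O(L^{-\infty})}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}
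\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Lower Bounds for Vector-wise Joint Diagonalization of Almost Commuting Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies the worst-case accuracy of the vector-wise joint diagonalization (VJD) algorithm of Li, Lu and Yu when all its subproblems are solved to global optimality. We prove that no fixed value of the orthogonality tolerance gives the dimension-free square-root bound in Huaxin Lin's theorem. For tolerance zero, we construct real symmetric $n\times n$ contractions with commutator norm $\delta\asymp 1/n$, at distance $O(\delta^{1/2})$ from a commuting pair, on which every run has operator norm error at least $\delta^{1/3+o(1)}$. The failure persists under sufficiently small changes of the input and the tolerance. It is caused by a Chern number that obstructs the deflation, although it does not obstruct the approximation problem. For every fixed tolerance in $(0,2)$, we construct pairs of contractions with arbitrarily small commutator on which every run has error at least $1/10$. We also show that for tolerance zero the loss against the best commuting approximation is at most polynomial in $n$.
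\end{abstract}

\begin{keyword}
Almost commuting matrices \sep Huaxin Lin's theorem \sep Joint diagonalization \sep Deflation \sep Chern number \sep Lower bounds
\MSC[2020] 15A27 \sep 15A60 \sep 65F15 \sep 65F35
\end{keyword}

\maketitle

\section{Introduction}

Two commuting real symmetric matrices share an orthonormal basis of eigenvectors. Such a basis can be found one vector at a time, because the orthogonal complement of a common eigenvector is again invariant. The first of these facts is stable, uniformly in the dimension: Lin \cite{Lin} proved that almost commuting Hermitian contractions are close to commuting ones. The real case is due to Loring and S\o rensen \cite{LS}, and a quantitative approach was proposed by Hastings \cite{Has}. The optimal estimate was obtained by Kachkovskiy and Safarov.

\begin{theorem}[\cite{KS}]\label{thm:KS}
There is an absolute constant $C$ such that for all Hermitian $A,B\in\C^{n\times n}$ one can find commuting Hermitian $A',B'\in\C^{n\times n}$ with
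\begin{equation}\label{eq:KS}
\norm{A-A'}+\norm{B-B'}\le C\norm{[A,B]}^{1/2}.
\end{equation}
\end{theorem}

In this work, we ask whether the second fact is equally stable, that is, whether \eqref{eq:KS} can be reached by repeatedly removing the best approximate common eigenvector. For $A,B\in{\rm S}(n)$, finding the closest commuting pair amounts to
\begin{equation}\label{eq:OP}
\J_*:=\min_{U\in{\rm O}(n)}\J(U),\qquad
\J(U):=\min_{D_1,D_2\ {\rm diagonal}}\norm{U^TAU-D_1}^2+\norm{U^TBU-D_2}^2. \tag{OP}
\end{equation}
We call $\J(U)^{1/2}$ the error of $U$. Our notations are collected at the end of this section.

Li, Lu and Yu \cite{LLY} proposed the \emph{vector-wise joint diagonalization} (VJD) algorithm for \eqref{eq:OP}. It is built on the functional
\begin{equation}\label{eq:L}
\Lt(v):=\min_{(\lambda,\mu)\in\R^2}\norm{Av-\lambda v}^2+\norm{Bv-\mu v}^2,\qquad \norm{v}=1,
\end{equation}
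in which the minimum is attained at the \emph{center} $z(v):=(\ip{v}{Av},\ip{v}{Bv})$. Given a tolerance $\ep\in[0,2)$, the algorithm selects, for $j=1,\dots,n$,
\begin{equation}\label{eq:OPj}
v_j\in\arg\min\big\{\Lt(v)\,;\ v\in\mathbb S^{n-1},\ \dist\big(v,\{v_1,\dots,v_{j-1}\}^\perp\cap\mathbb S^{n-1}\big)\le\sqrt\ep\big\}. \tag{${\rm OP}_j$}
\end{equation}
It returns the orthogonal polar factor $U$ of the invertible matrix $V=[v_1,\dots,v_n]$. By a \emph{run} we mean any such sequence of \emph{global} minimizers, with ties broken arbitrarily. For $\ep=0$, this is plain orthogonal deflation and $U=V$. The algorithm in \cite{LLY} takes the centers as the entries of $D_1,D_2$. Since $\J(U)$ is minimized over all diagonal matrices, our lower bounds apply to this choice and to any other.

The analysis in \cite{LLY} describes the minimizers of $\Lt$ under a gap condition and bounds the final error for commuting inputs. From experiments with random almost commuting matrices, its authors conclude that VJD meets \eqref{eq:KS} when the commutator is small, and thus solves Lin's problem numerically. Other approaches to joint diagonalization include the Jacobi methods \cite{BBM,CS}, the method of Sutton \cite{Sut}, and the randomized method of He and Kressner \cite{HK}, whose gap-free error bound carries a factor polynomial in $n$. The single-vector problem \eqref{eq:L} has been studied through the quadratic pseudospectrum \cite{CLV}. For the complete VJD algorithm on non-commuting inputs, the only estimate we know of is $\J\ge\norm{[A,B]}^2/8$ in \cite{LLY}, which is compatible with \eqref{eq:KS}.

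We now describe our results. Our first contribution is Theorem \ref{thm:exact}, which concerns $\ep=0$. For every $\kappa\in(0,1/3)$ and all large $n$, we construct $A,B\in{\rm S}(n)$ with $\norm A,\norm B\le1$ such that
\begin{equation}\label{eq:main}
\norm{[A,B]}\asymp n^{-1},\qquad \J_*\lesssim n^{-1},\qquad \J(U)\ge n^{-2/3-\kappa}\quad\text{for every run}.
\end{equation}
Hence deflation satisfies no dimension-free error bound $C\norm{[A,B]}^\gamma$ with $\gamma>1/3$, and it misses the optimal value of \eqref{eq:OP} by a factor $n^{1/3-o(1)}$. The lower bound remains true on an open set of inputs and for all tolerances below a positive threshold depending on the example.

The idea is as follows. We split a planar lattice Hilbert space into two bands with opposite nonzero Chern numbers, and we compress the coordinate operators to each band. The direct sum of the two compressions is close to a commuting pair, namely the coordinates themselves. However, a minimizer of $\Lt$ can always be taken within one band, and neither band has a localized orthonormal basis. We prove that deflation produces rapidly decaying vectors as long as its error is small (Theorem \ref{thm:loc}), so the error has to grow. In a finite sample the boundary couples the bands, and this coupling could spread inward. We control it by running the deflation periodically. A dilation finally turns the resulting almost optimal sequence into one that every run must follow.

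The topological ingredient is classical. That a Chern band has no well localized Wannier basis goes back to Thouless \cite{Tho}; see \cite{MPPT} for the sharp periodic result and \cite{MMP,LuS} for non-periodic ones. Its relation to almost commuting matrices was developed by Hastings and Loring \cite{HL}. In those works the obstruction rules out a good basis. Here a good basis exists, and the obstruction keeps the algorithm from finding it.

Our second contribution is Theorem \ref{thm:relaxed}, which shows that a fixed positive tolerance does not help. For every $\ep\in(0,2)$, there are pairs of contractions with arbitrarily small commutator on which every run has $\J(U)\ge1/100$. In this case even the qualitative conclusion of Lin's theorem fails. The mechanism is different and elementary: $V$ becomes almost singular, and the polar decomposition mixes distant parts of the spectrum.

Our third contribution is the upper bound $\J(U)\le14n^3\J_*$ for $\ep=0$ (Proposition \ref{prop:upper}). Together with \eqref{eq:main}, it shows that the worst-case loss of deflation grows polynomially in $n$. All these results concern worst-case inputs, and they do not conflict with the experiments in \cite{LLY}.

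The paper is organized as follows. Section \ref{sec:loc} proves the localization of successive minimizers. Section \ref{sec:basis} uses it to construct an almost minimizing basis with a large residual. Section \ref{sec:error} contains the error bounds for VJD.

\medskip
\noindent\textbf{Notations.}
\begin{itemize}
\item ${\rm S}(n)$, ${\rm O}(n)$ and $\mathbb S^{n-1}$ are the real symmetric matrices, the orthogonal group and the unit sphere. The Euclidean and operator norms are written $\norm\cdot$, and the Frobenius norm $\norm\cdot_{\rm F}$. Inner products are linear in the second argument. For an orthogonal projection $P$, we set $P^\perp=I-P$.
\item We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.
\item We often write $(A_1,A_2)$ for $(A,B)$, and the index $a$ always ranges over $\{1,2\}$. The definitions of $\Lt$ and $z(v)$ are also used for self-adjoint operators on complex Hilbert spaces.
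\item A family of unit vectors $(v_j)_{j\in I}$ is identified with the operator $V$ on $\ell^2(I)$ given by $Ve_j=v_j$. Its \emph{residual} is
\[
\res(V):=\max_a\norm{Y_a},\qquad Y_ae_j:=(A_a-z_a(v_j))v_j.
\]
The residual does not increase when vectors are deleted. For $U\in{\rm O}(n)$, the matrix $U^TY_a$ is the off-diagonal part of $U^TA_aU$. Taking the off-diagonal part at most doubles the norm, so
\begin{equation}\label{eq:Jres}
\J(U)\ge\res(U)^2/4.
\end{equation}
\end{itemize}

\section{Analysis of successive minimizers}\label{sec:loc}

In this section, we show that for operators close to the coordinates of a planar lattice, a bound on the residual forces successive minimizers of $\Lt$ to decay rapidly. We first set up a calculus for off-diagonal decay.

We consider spaces $\ell^2(I)$ in which each index $i$ of the countable set $I$ has a \emph{location} $\xi(i)\in\R^2$. For a bounded operator $M$ between two such spaces, define the matrices
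\[
(\p_aM)_{ij}=(\xi_a(i)-\xi_a(j))M_{ij},\qquad \Delta M=\p_1^2M+\p_2^2M.
\]
Each $\p_a$ obeys the Leibniz rule on bounded operators $M$ for which $\p_aM$ is bounded. A \emph{corner of $M$ with gap $\rho>0$} is an operator
\[
\one_{\{e\cdot\xi\ge t+\rho\}}\,M\,\one_{\{e\cdot\xi\le t\}},\qquad t\in\R,\quad e\in\{\pm(1,0),\pm(0,1)\}.
\]
Let $\tau_M(\rho)$ be the supremum of the norms of these corners, and note that $\tau_{M^*}=\tau_M$. Given a length $\ell\ge1$ and an integer $K\ge0$, we put
\[
|M|_K:=\norm M+\sup_{\rho>0}(\rho/\ell)^K\tau_M(\rho).
\]
We write $M=O_\ell(\alpha)$ if $|M|_K\le C_K\alpha$ for every $K$. Throughout this section, constants depend only on $K$ and on the constants in the hypotheses.

\begin{lemma}\label{lem:calc}
The following properties hold.
\begin{enumerate}[(i)]
\item $|MN|_K\lesssim|M|_K\norm N+\norm M\,|N|_K$.
\item If $M=M^*$ and $\norm{M-I}\le1/2$, then $|M^{-1}|_K+|M^{-1/2}|_K\lesssim|M|_K$.
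\item If $M=O_\ell(\alpha)$, then $\p_aM=O_\ell(\ell\alpha)$.
\item If $\p_1M$, $\p_2M$ and $\Delta M$ are bounded, then
$\tau_M(\rho)\le\rho^{-1}\max_a\tau_{\p_aM}(\rho)$ and $\tau_{\p_aM}(\rho)\le\rho^{-1}\tau_{\Delta M}(\rho)$.
\item Let $\T(M)$ be the strictly upper block triangular part of $M$ for a partition $I=I_1\cup\dots\cup I_m$. Then $|\T(M)|_K\le\lceil\log_2m\rceil\,|M|_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cutting the intermediate space along a line inside the gap gives
\[
\tau_{MN}(\rho+\rho')\le\tau_M(\rho)\norm N+\norm M\tau_N(\rho'),
\]
which proves (i). For $N=M-I$ as in (ii), it also gives $\tau_{N^k}(\rho)\le k2^{1-k}\tau_N(\rho/k)$. Thus $|N^k|_K\le k^{K+1}2^{1-k}|N|_K$, and (ii) follows by summing the power series.

For (iii), cut the plane into strips $\{k\ell\le\xi_a<(k+1)\ell\}$ and write $M=\sum_{d\in\Z}M_d$, where $M_d$ is the $d$-th block diagonal. We have $\norm{M_d}\le\norm M$ and $\norm{\p_aM_d}\le(|d|+1)\ell\norm{M_d}$, as well as $\norm{M_d}\le\tau_M((|d|-1)\ell)$ for $|d|\ge2$. Therefore
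\begin{equation}\label{eq:bern}
\norm{\p_aM}\lesssim\ell\norm M+\ell\sum_{d\ge1}d\,\tau_M(d\ell),
\end{equation}
and so $\norm{\p_aM}\lesssim\ell\alpha$. A corner $M'$ of $M$ with gap $\rho$ satisfies $\tau_{M'}(d\ell)\le(\tau_M(\rho)\tau_M(d\ell))^{1/2}$. Applying \eqref{eq:bern} to $M'$ yields $\tau_{\p_aM}(\rho)\lesssim\ell(\alpha\tau_M(\rho))^{1/2}$, which proves (iii).

For (iv), fix a corner with gap $\rho$ and direction $e$. Let $e'$ be a unit vector orthogonal to $e$, and for $\sigma\in\{0,\pm1\}$ set $\omega^\sigma_{ij}=(e+\mathrm i\sigma e')\cdot(\xi(i)-\xi(j))$. On the corner we have $1/\omega^\sigma_{ij}=\int_0^\infty \exp(-s\omega^\sigma_{ij})\,ds$. Entrywise multiplication by $\exp(-s\omega^\sigma_{ij})$ is $\exp(-s\rho)$ times a left and right multiplication by diagonal contractions. Hence entrywise division by $\omega^\sigma$ has norm at most $1/\rho$. The choice $\sigma=0$ gives the first inequality. Dividing $\Delta M$ by $\omega^{\pm1}$, and taking the half-sum and the half-difference, gives the second.

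Part (v) is the usual bound for triangular truncation \cite{KP}. Repeated bisection of $\{1,\dots,m\}$ writes $\T(M)$ as a sum of $\lceil\log_2m\rceil$ direct sums of submatrices of $M$. Moreover, $\T$ commutes with taking corners.
\end{proof}

Let $\Omega\subset\Z^2$ and $\mathcal H_\Omega=\ell^2(\Omega;\C^4)$, with each standard basis vector located at its site. We consider
\[
A_a=X_a+E_a,\qquad E_a=E_a^*=O_\ell(1),
\]
on the domain $\D=\{v\,;\ X_1v,X_2v\in\mathcal H_\Omega\}$, where $X_a$ is multiplication by $x_a$. In a family $(v_j)$ of unit vectors, the index $j$ is located at the center $z_j=z(v_j)$. The next proof is a bootstrap in the spirit of the regularity theory for maximally localized Wannier functions \cite{PP}. The sequential nature of our problem enters through a triangular truncation.

\begin{theorem}\label{thm:loc}
Let $1\le G\le\ell$ and $G\log m\lesssim\ell$, and let $P_*=O_\ell(1)$ be an orthogonal projection on $\mathcal H_\Omega$. Let $V=(v_j)_{j\in I}$, $I=I_1\cup\dots\cup I_m$, be a family such that each $v_j$ with $j\in I_r$ minimizes $\Lt$ over the unit vectors of $S_r\cap\D$, where
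\[
S_r=\ran P_*\cap\{v_i\,;\ i\in I_1\cup\dots\cup I_{r-1}\}^\perp.
\]
If $\norm{V^*V-I}\le1/2$ and $\res(V)\lesssim G$, then $V=O_\ell(1)$ and $Y_a=O_\ell(\ell)$. In particular, for all $j$, $\rho>0$ and $K$,
\begin{equation}\label{eq:decay}
\norm{\one_{\{|x-z_j|_\infty\ge\rho\}}v_j}+\ell^{-1}\norm{\one_{\{|x-z_j|_\infty\ge\rho\}}Y_ae_j}\le C_K(\ell/\rho)^K.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1.} We derive an equation for $V$. Put $t_j=\Lt(v_j)\lesssim G^2$ and
\[
q_j(u,v)=\sum_a\ip{(A_a-z_{j,a})u}{(A_a-z_{j,a})v},\qquad \Gamma=V^*V,\qquad Z=Y_1^*Y_1+Y_2^*Y_2.
\]
Let $j\in I_r$. Since $q_j(u,u)\ge\Lt(u)$ for unit $u$, with equality at $v_j$, the vector $v_j$ minimizes the Rayleigh quotient of $q_j$ on $S_r\cap\D$. Hence
\begin{equation}\label{eq:EL}
q_j(h,v_j)=t_j\ip h{v_j},\qquad h\in S_r\cap\D.
\end{equation}
A direct expansion shows that
\[
q_i(v_i,v_j)+q_j(v_i,v_j)=2Z_{ij}+|z_i-z_j|^2\ip{v_i}{v_j}.
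\]
If $i\in I_s$ with $s<r$, then $\ip{v_i}{v_j}=0$, and $q_i(v_i,v_j)=0$ by \eqref{eq:EL} for $v_i$. So in this case $q_j(v_i,v_j)=2Z_{ij}$.

Since $Y_a=\p_aV+E_aV$, we have $\norm{\p_aV}\lesssim G$. The operators $V$, $V^*$, $\Gamma^{-1}$ and $P_*$ have bounded $\p_a$ (for $\Gamma^{-1}$, use the Neumann series). They therefore act continuously between the domains of the location operators. The matrix $\Gamma$ is block diagonal. If $J_r$ denotes the coordinate projection onto $I_1\cup\dots\cup I_{r-1}$, then for every basis vector $g$ of $\mathcal H_\Omega$,
\[
h=P_*g-VJ_r\Gamma^{-1}V^*g\in S_r\cap\D.
\]
Substituting this in \eqref{eq:EL} gives
\[
q_j(P_*g,v_j)=t_j\ip g{v_j}+2\ip g{V\Gamma^{-1}\T(Z)e_j}.
\]
Let $F_a=P_*E_a-\p_aP_*$. Then $(A_a-z_{j,a})P_*g=P_*(X_a-z_{j,a})g+F_a^*g$, and $P_*V=V$ implies $P_*Y_a=\p_aV+F_aV$. We obtain the entrywise identity
\begin{equation}\label{eq:elliptic}
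\Delta V=V\,{\rm diag}(t_j)+2V\Gamma^{-1}\T(Z)-\sum_a\big(\p_a(F_aV)+F_aY_a\big).
\end{equation}

\emph{Step 2.} We prove by induction on $K$ that $|V|_K\lesssim1$ and $|\p_aV|_K\lesssim\ell$. This holds for $K=0$. If it holds for $K$, then $|Y_a|_K\lesssim\ell$ and $|\Gamma^{-1}|_K\lesssim1$. Lemma \ref{lem:calc}(i) and (v) give
\[
|\T(Z)|_K\lesssim(\log m)\sum_a\norm{Y_a}\,|Y_a|_K\lesssim(\log m)\,G\ell\lesssim\ell^2.
\]
By Lemma \ref{lem:calc}(iii), $F_a=O_\ell(\ell)$ and $\p_aF_a=O_\ell(\ell^2)$. Thus \eqref{eq:elliptic} shows that $\Delta V$ is bounded, with $|\Delta V|_K\lesssim\ell^2$. Lemma \ref{lem:calc}(iv) now yields
\[
|\p_aV|_{K+1}\le\norm{\p_aV}+\ell^{-1}|\Delta V|_K\lesssim\ell,\qquad
|V|_{K+1}\le\norm V+\ell^{-1}\max_a|\p_aV|_K\lesssim1.
\]
This closes the induction. Finally, \eqref{eq:decay} follows by covering $\{|x-z_j|_\infty\ge\rho\}$ with four half-planes.
\end{proof}

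\section{Construction of an almost minimizing basis}\label{sec:basis}

We now construct a pair of matrices and a basis that solves every subproblem almost exactly but has a large residual. Fix $\kappa\in(0,1/3)$, let $L$ be a large integer, and set
\[
G=L^{1-\kappa},\qquad \ell=G\log L,\qquad R=50L^3.
\]
A quantity is \emph{negligible}, written $\negl$, if it is $O(L^{-K})$ for every $K$. Constants may depend on $\kappa$ and $K$, but not on $L$. Since $\ell/L=L^{-\kappa}\log L$, the left side of \eqref{eq:decay} is negligible for $\rho\ge L/2$.

\subsection{The lattice model}

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. We use the two-band model of \cite{QWZ}. For $k\in(\R/2\pi\Z)^2$, let
\[
b(k)=(\sin k_1,\ \sin k_2,\ 1-\cos k_1-\cos k_2),\qquad \hat b=b/|b|,\qquad p(k)=\tfrac12(I_2+\hat b(k)\cdot\sigma).
\]
The vector $b(k)$ never vanishes. The only preimage of $(0,0,-1)$ under $\hat b$ is the regular point $k=0$, so $\hat b$ has degree $\pm1$. Consequently,
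\begin{equation}\label{eq:chern}
\int\tr\big(p\,[\p_{k_1}p,\p_{k_2}p]\big)\,dk=\frac{\mathrm i}2\int\hat b\cdot(\p_{k_1}\hat b\times\p_{k_2}\hat b)\,dk=\pm2\pi\mathrm i.
\end{equation}
Let $P$ be the translation invariant projection on $\mathcal H=\ell^2(\Z^2;\C^2\otimes\C^2)$ with Fourier symbol $p(k)\otimes I_2$. For a constant $\mu$ to be chosen, define
\[
A_a=PX_aP+P^\perp X_aP^\perp+\mu\,I_2\otimes\sigma_a=X_a+E_a,\qquad E_a=(2P-I)\p_aP+\mu\,I_2\otimes\sigma_a.
\]
The symbol of $E_a$ is smooth, so $E_a=O_\ell(1)$. Both $A_a$ commute with $P$. Translating a vector by $\gamma\in\Z^2$ preserves $\Lt$ and shifts the center by $\gamma$.

Let $\chi$ be the projection onto $\mathcal H_R:=\ell^2([-R,R]^2\cap\Z^2;\C^4)$, and let $A_a^R=\chi A_a\chi$ act on $\mathcal H_R$. We write $\Lt_R$ and $\res_R$ for the quantities attached to this pair. For $\mu=0$, its commutator is
\[
\chi(\p_1E_2-\p_2E_1)\chi+[\chi E_1\chi,\chi E_2\chi],
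\]
which has norm at most an absolute constant $C_0$. The $\mu$-terms add $2\mathrm i\mu^2I_2\otimes\sigma_3$ to it. We fix $2\mu^2=C_0+1$. Then, for all unit $v\in\mathcal H_R$,
\begin{equation}\label{eq:model}
1\le\norm{[A_1^R,A_2^R]v}\le2C_0+1,\qquad \Lt_R(v)\gtrsim R^{-2}.
\end{equation}
The second bound follows from the first by writing the commutator as $[A_1^R-z_1(v),A_2^R-z_2(v)]$.

\subsection{Periodic deflation}

We call a bounded operator \emph{periodic} if it intertwines the translations by $L\Z^2$. Besides $\mathcal H$, we use the spaces $\ell^2(\{1,\dots,r\}\times L\Z^2)$, where $(s,\gamma)$ is located at a point $z_s+\gamma$. For a periodic operator on one of these spaces, $\Tr M$ is the sum of its diagonal entries over one period. Periodic operators have bounded matrix-valued Fourier symbols, so $\Tr(MN)=\Tr(NM)$. We need the following form of the classical obstruction \cite{Tho,MPPT}, and we include its short proof.

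\begin{lemma}\label{lem:obstruction}
There is no periodic isometry $W=O_\ell(1)$ from a space $\ell^2(\{1,\dots,r\}\times L\Z^2)$ onto $\ran P$.
\end{lemma}

\begin{proof}
Suppose that $W$ exists, and set $N_a=W^*\p_aW=-\p_a(W^*)W$. From $PW=W$ we get $(\p_aP)W=P^\perp\p_aW$ and $W^*\p_aP=\p_a(W^*)P^\perp$. Hence
\[
W^*(\p_1P)(\p_2P)W=\p_1(W^*)\p_2W+N_1N_2=\p_1N_2-W^*\p_1\p_2W+N_1N_2.
\]
It follows that $W^*[\p_1P,\p_2P]W=\p_1N_2-\p_2N_1+[N_1,N_2]$. The first two terms have zero diagonal, so $\Tr(P[\p_1P,\p_2P])=0$. On the other hand, $\p_a$ acts on symbols as $\pm\mathrm i\p_{k_a}$. This trace therefore equals $-2L^2(2\pi)^{-2}$ times the integral \eqref{eq:chern}, a contradiction.
\end{proof}

Given unit vectors $v_1,\dots,v_r\in\D$, let $v_{s,\gamma}$ be the translate of $v_s$ by $\gamma\in L\Z^2$. We denote by $V_r$ the family of all $v_{s,\gamma}$ with $s\le r$, and by $Q_r$ the projection onto its orthogonal complement. We set $Q_0=I$.

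\begin{proposition}\label{prop:periodic}
For large $L$, there exist $m\le4L^2$ and unit vectors $v_1,\dots,v_m\in\D$ with centers in $[0,L)^2$ such that:
\begin{enumerate}[(a)]
\item $v_r$ minimizes $\Lt$ over the unit vectors of $\ran Q_{r-1}\cap\D$, and the values $t_r=\Lt(v_r)$ satisfy $t_1\le\dots\le t_m\lesssim G^2$;
\item $V_r=O_\ell(1)$, $Q_r=O_\ell(1)$ and $\norm{V_r^*V_r-I}=\negl$, uniformly in $r\le m$;
\item $\res(v_1,\dots,v_m)>G$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with a consequence of decay. Suppose that $r\le4L^2$, that $v_1,\dots,v_r$ are centered in $[0,L)^2$ and satisfy \eqref{eq:decay}, and that translates of different $v_s$ are orthogonal. Then
\begin{equation}\label{eq:cell}
\norm{V_r^*V_r-I}=\negl,\qquad \res(V_r)\le2\res(v_1,\dots,v_r)+\negl.
\end{equation}
Indeed, cut off $v_s$ and its two residual vectors outside $\{|x-z_s|_\infty<L/2\}$. The discarded parts have negligible $\ell^1$ norms, so their translates form operators of negligible norm. After the cutoff, distinct translates of one vector have disjoint supports. Moreover, all vectors with a given $\gamma$ are supported in $\gamma+(-L/2,3L/2)^2$, and each site lies in at most four of these squares. This proves \eqref{eq:cell}.

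Assume that $v_1,\dots,v_r$ have been chosen, where $0\le r\le4L^2$. Assume also that they satisfy (a) and (b), and that each lies in $\ran P$ or in $\ran P^\perp$. If $\res(v_1,\dots,v_r)>G$, we stop with $m=r$. Otherwise, $\res(V_r)\le3G$ by \eqref{eq:cell}, and we construct $v_{r+1}$ as follows.

\emph{Step 1.} We claim that $Q_r\ne0$. If $Q_r=0$, then the subfamily $V_+$ of $V_r$ lying in $\ran P$ spans $\ran P$. By Lemma \ref{lem:calc}, the isometry $V_+(V_+^*V_+)^{-1/2}$ then contradicts Lemma \ref{lem:obstruction}. Since
\begin{equation}\label{eq:Q}
Q_r=I-V_r(V_r^*V_r)^{-1}V_r^*,
\end{equation}
we get $0<\Tr Q_r=4L^2-r$, that is, $r+1\le4L^2$.

\emph{Step 2.} We bound the next minimum. The Leibniz rule in \eqref{eq:Q} and $\norm{\p_aV_r}\lesssim G$ give $\norm{\p_aQ_r}\lesssim G$. As $\p_aQ_r=(\p_aQ_r)Q_r+Q_r\p_aQ_r$, summing over the basis vectors $g$ of one period yields
\[
\sum_g\norm{(X_a-\xi_a(g))Q_rg}^2=\Tr\big((\p_aQ_r)^*\p_aQ_r\big)\lesssim G^2\Tr Q_r=G^2\sum_g\norm{Q_rg}^2.
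\]
We sum this over $a$ and conclude that some nonzero $Q_rg$ has $\Lt\lesssim G^2$ after normalization. So the infimum $t_{r+1}$ of $\Lt$ on $\ran Q_r\cap\D$ satisfies $t_{r+1}\lesssim G^2$. It is at least the previous minimum, since the subspaces are nested.

\emph{Step 3.} The infimum is attained. Indeed, translate a minimizing sequence by elements of $L\Z^2$ so that its centers lie in $[0,L)^2$. It is then bounded in $\D$, and hence precompact in $\mathcal H$. Any limit point $v$ is a minimizer by lower semicontinuity. The projection $P$ commutes with $A_1$, $A_2$ and $Q_r$, so the quadratic form $\sum_a\norm{(A_a-z_a(v))\,\cdot\,}^2$ is additive on the decomposition $v=Pv+P^\perp v$. Each nonzero component is therefore a minimizer after normalization. Let $v_{r+1}$ be one of them, translated by an element of $L\Z^2$ so that its center lies in $[0,L)^2$.

\emph{Step 4.} Apply Theorem \ref{thm:loc} with $P_*=I$ to the family $V_r$ followed by the single vector $v_{r+1}$, taking the translates of $v_s$ as the block $I_s$. This gives \eqref{eq:decay} for $v_{r+1}$. By \eqref{eq:cell}, the whole family $V_{r+1}$ now satisfies the hypotheses of Theorem \ref{thm:loc}. A second application, together with \eqref{eq:Q}, gives (b).

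The constants do not deteriorate with $r$. The only quantitative inputs to Steps 2--4 are $\res(V_r)\le3G$ and $\norm{V_r^*V_r-I}\le1/2$, and \eqref{eq:cell} restores both once $L$ exceeds a threshold independent of $r$. By Step 1, the procedure stops at some $m\le4L^2$.
\end{proof}

\subsection{Passing to a finite box}

We now keep the translates of $v_r$ only in a square that shrinks as $r$ grows. Vectors selected outside this square are beyond our control, but they are localized and cannot disturb the later steps inside it.

\begin{proposition}\label{prop:basis}
For large $L$, the space $\mathcal H_R$ has an orthonormal basis $(f_j)$ such that $\res_R((f_j))\ge G/2$ and, uniformly in $j$,
\begin{equation}\label{eq:almost}
\Lt_R(f_j)\le\min\{\Lt_R(v)\,;\ \norm v=1,\ v\perp f_1,\dots,f_{j-1}\}+\negl.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} We define the basis. Let $\rho_r=10L(m-r)$, so that $\rho_r+10L\le40L^3$. Let $V'$ consist of the vectors $v_{r,\gamma}$ from Proposition \ref{prop:periodic} with $|\gamma|_\infty\le\rho_r$. Both $(I-\chi)V'$ and $V'^*V'-I$ are negligible. Hence
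\[
W=\chi V'(V'^*\chi V')^{-1/2}
\]
is an orthonormal family $(w_{r,\gamma})$ in $\mathcal H_R$ with $\norm{W-V'}=\negl$. Keeping the locations of $V'$, we have $W=O_\ell(1)$. Moreover,
\begin{equation}\label{eq:w}
\Lt_R(w_{r,\gamma})=t_r+\negl,\qquad \res_R(w_{1,0},\dots,w_{m,0})\ge G-\negl.
\end{equation}
Here and below we use that $\dim\mathcal H_R$ and $\norm{A_a^R}$ are polynomial in $L$.

Let $u_1,u_2,\dots$ be an orthonormal basis of $\mathcal H_R\ominus\ran W$ obtained by minimizing $\Lt_R$ successively in that subspace. Let $q$ be the first index with $\res_R(u_1,\dots,u_q)>G$, and let $q=\infty$ if there is none. Theorem \ref{thm:loc}, with $P_*=I-WW^*$ and one vector per block, shows that the family $(u_i)_{i<q}$ is $O_\ell(1)$.

Assign the \emph{level} $t_r$ to $w_{r,\gamma}$ and the level $\Lt_R(u_i)$ to $u_i$. Order the $w_{r,\gamma}$ by $r$. Both lists then have nondecreasing levels. Merge them into one list with nondecreasing levels, preserving the order within each.

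If $q=\infty$, this merged list is $(f_j)$. Otherwise, we keep it up to and including $u_q$, and complete it by exact successive minimization of $\Lt_R$. In both cases $\res_R((f_j))\ge G/2$, by \eqref{eq:w} or by the definition of $q$.

\emph{Step 2.} It remains to check \eqref{eq:almost} for a vector of the merged list that does not come after $u_q$. Let $t$ be its level. Let $S$ be the span of this vector and all later vectors of the merged list, which we call \emph{remaining}. All remaining vectors have level at least $t$. The projection onto $S$ is $O_\ell(1)$, because the other vectors belong to $W$ or to $(u_i)_{i<q}$. Let $u$ minimize $\Lt_R$ on the unit sphere of $S$. We have to show that
\begin{equation}\label{eq:goal}
\Lt_R(u)\ge t-\negl.
\end{equation}

If no $w_{r,\gamma}$ remains, this holds by the definition of the $u_i$. Otherwise, let $r$ be the smallest first index of a remaining $w_{r,\gamma}$. We may assume $\Lt_R(u)\le t\le t_r\lesssim G^2$. Theorem \ref{thm:loc}, applied to the single vector $u$ and the projection onto $S$, shows that $u$ satisfies \eqref{eq:decay} around its center $z$. There are two cases.

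Suppose that $|z|_\infty\ge\rho_r+3L$. All remaining $w_{s,\gamma}$ are located in $\{|x|_\infty\le\rho_r+L\}$, so they have negligible overlap with $u$. Thus $u$ is negligibly close to a unit vector in the span of the remaining $u_i$. On that span, $\Lt_R$ is at least the level of the first remaining $u_i$, which is at least $t$. This gives \eqref{eq:goal}.

Suppose that $|z|_\infty<\rho_r+3L$, and let $s<r$. If $|\gamma|_\infty\le\rho_s$, then $u\perp w_{s,\gamma}$, so $\ip{v_{s,\gamma}}u$ is negligible. If $|\gamma|_\infty>\rho_s\ge\rho_r+10L$, then the center of $v_{s,\gamma}$ is at a distance $\rho\ge6L$ from $z$, and the overlap is at most $C_K(\ell/\rho)^K$. Summing over $s$ and $\gamma$, we find that $V_{r-1}^*u$ is negligible. By \eqref{eq:Q}, so is $u':=(I-Q_{r-1})u$.

Since $u$ is supported in the box and $Q_{r-1}=O_\ell(1)$, we also have $\norm{\one_{\{|x|_\infty\ge R+\rho\}}u'}\le C_K(\ell/\rho)^K$ for all $\rho\ge R$. Hence $X_au'$ is negligible as well. Finally, $(A_a-A_a^R)u=(I-\chi)E_au$ is negligible, because $z$ is at distance at least $10L^3$ from the boundary. By Proposition \ref{prop:periodic}(a),
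\[
\Lt_R(u)=\sum_a\norm{(A_a-z_a)Q_{r-1}u}^2+\negl\ge t_r\norm{Q_{r-1}u}^2-\negl\ge t-\negl.
\]
This proves \eqref{eq:goal} in the second case.
\end{proof}

\section{Error analysis}\label{sec:error}

In Section \ref{sec:backward}, we convert an almost minimizing basis into an exact run for a pair of twice the size. Sections \ref{sec:exact} and \ref{sec:relaxed} then treat exact and relaxed orthogonality, respectively.

\subsection{From almost minimizers to exact runs}\label{sec:backward}

We first make the basis exactly optimal for a slightly modified functional, in the manner of a smooth variational principle \cite{BP}.

\begin{lemma}\label{lem:penalty}
Let $A,B\in{\rm S}(N)$ be contractions and $0<\eta\le1$. Let $(f_j)$ be an orthonormal basis of $\R^N$, and put $S_j=\spn\{f_j,\dots,f_N\}$. Suppose that $\Lt(f_j)\le\Lt(v)+\eta^6$ for all $j$ and all unit $v\in S_j$. Then there is a symmetric $\Pi\succeq0$ with $\norm\Pi\le CN\eta$, where $C$ is absolute, such that for each $j$ the only minimizers of $\Lt(v)+\ip v{\Pi v}$ on the unit sphere of $S_j$ are $\pm f_j$.
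\end{lemma}

\begin{proof}
Let $P_j$ be the projection onto $S_j$. Fix $j<N$ and a unit vector $h\in S_{j+1}$, and let
\[
\phi(\theta)=\Lt(f_j\cos\theta+h\sin\theta)-\Lt(f_j)\ge-\eta^6.
\]
Since $\Lt(v)=\ip v{(A^2+B^2)v}-|z(v)|^2$, the first three derivatives of $\phi$ are bounded by an absolute constant. Also $\phi'(0)=2\ip{g_j}h$ for some $g_j\in S_{j+1}$ independent of $h$. Taylor's formula at $\theta=\pm\eta^2$ gives $\norm{g_j}\le C\eta^2$ and $\phi''(0)\ge-C\eta^2$. We deduce that
\[
\phi(\theta)-\phi'(0)\sin\theta\cos\theta\ge-C_1\eta\sin^2\theta,\qquad|\theta|\le\pi/2,
\]
with an absolute $C_1>0$. For $|\theta|\le\eta$, this follows from Taylor's formula. For $|\theta|\ge\eta$, it holds because the left side is at least $-\eta^6-C\eta^2|\theta|$.

Define
\[
\Pi_j=\norm{g_j}P_j-g_jf_j^T-f_jg_j^T+2C_1\eta P_{j+1}\succeq0.
\]
The last inequality shows that $\pm f_j$ are the only minimizers of $\Lt(v)+\ip v{\Pi_jv}$ on the unit sphere of $S_j$. For $i<j$, the form of $\Pi_i$ is constant on this sphere. For $i>j$, it is nonnegative and vanishes at $f_j$. Hence $\Pi=\sum_{j<N}\Pi_j$ has the required properties.
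\end{proof}

The modified functional need not be of the form \eqref{eq:L}. The next lemma produces it by adjoining auxiliary vectors that the algorithm has to remove first.

\begin{lemma}\label{lem:dilation}
Let $A,B\in{\rm S}(N)$ be contractions, and let $0\preceq\Pi\preceq\nu I$ with $\nu>0$. Suppose that $\Lt\ge10\nu$ on $\mathbb S^{N-1}$. Then there are $K_1,K_2\in\R^{N\times N}$ with $\norm{K_a}\le2\sqrt\nu$ such that the pair
\[
\widehat A=\begin{bmatrix}A&K_1\\K_1^T&3I\end{bmatrix},\qquad
\widehat B=\begin{bmatrix}B&K_2\\K_2^T&0\end{bmatrix}
\]
and its functional $\widehat{\mathcal L}$, defined as in \eqref{eq:L}, have the following properties:
\begin{enumerate}[(a)]
\item $\widehat{\mathcal L}(h,0)=\Lt(h)+\ip h{\Pi h}+\nu$ for all unit $h\in\R^N$;
\item $\widehat A$ and $\widehat B$ have no common eigenvector;
\item in every run with $\ep=0$, the first $N$ vectors span $\{0\}\oplus\R^N$.
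\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=(3I-A)^{-1}B$ and $\Pi'=\Pi+\nu I$, so that $\norm M\le1/2$ and $\nu I\preceq\Pi'\preceq2\nu I$. The series $\Sigma=\sum_{k\ge0}(-1)^kM^k\Pi'(M^T)^k$ solves $\Sigma+M\Sigma M^T=\Pi'$. It satisfies $\norm\Sigma\le8\nu/3$, and therefore $\Sigma\succeq\nu I/3$. Put $K_2=\Sigma^{1/2}$ and $K_1=MK_2$. Then
\begin{equation}\label{eq:K}
(A-3I)K_1+BK_2=0,\qquad K_1K_1^T+K_2K_2^T=\Pi'.
\end{equation}
The form $q(w)=\norm{K_1w}^2+\norm{K_2w}^2$ satisfies $0<q(w)\le\frac{10}3\nu\norm w^2$ for $w\ne0$.

Let $v=(h,w)$ be a unit vector and $\omega=(3-\lambda,-\mu)$. Expanding and using \eqref{eq:K}, we find
\begin{align*}
\norm{(\widehat A-\lambda)v}^2+\norm{(\widehat B-\mu)v}^2
={}&\norm{(A-\lambda)h}^2+\norm{(B-\mu)h}^2-3\ip h{\Pi'h}\\
&+q(w)+\sum_a\norm{\omega_aw+2K_a^Th}^2.
\end{align*}
Taking $w=0$ gives (a). In general we obtain
\[
\widehat{\mathcal L}(h,w)\ge4\nu\norm h^2+q(w)>0,\qquad\text{with}\quad\widehat{\mathcal L}(0,w)=q(w)<4\nu\ \text{ for unit } w.
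\]
This proves (b). It also shows that for any nonzero subspace $S\subset\R^N$, every minimizer on $\R^N\oplus S$ has $h=0$. Induction over the steps of the run gives (c).
\end{proof}

\subsection{Exact orthogonality}\label{sec:exact}

We are now ready for the main result.

\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ with the following property. For every $\kappa\in(0,1/3)$ and every $n\ge n_0(\kappa)$, there exist $A,B\in{\rm S}(n)$ with
\[
\norm A,\norm B\le1,\qquad \frac1{Cn}\le\norm{[A,B]}\le\frac Cn,\qquad \J_*\le\frac Cn,
\]
such that every run of VJD with $\ep=0$ satisfies
\begin{equation}\label{eq:lower}
\J(U)\ge n^{-2/3-\kappa}.
\end{equation}
Moreover, there is $\ep_0=\ep_0(A,B)>0$ such that \eqref{eq:lower} holds for every run with tolerance $\ep\le\ep_0$, on every symmetric pair within distance $\ep_0$ of $(A,B)$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We construct the pair. Let $L$ be the largest integer for which $N:=8(2R+1)^2$ satisfies $2N\le n$. Then $n\asymp R^2\asymp L^6$. Regard $\mathcal H_R$ as $\R^N$, with the inner product ${\rm Re}\ip\cdot\cdot$. The operators $A_a^R/(2R)$ become real symmetric contractions, and their functional is $\Lt_R/(2R)^2$.

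With $(f_j)$ from Proposition \ref{prop:basis}, consider the real orthonormal basis $f_1,\mathrm if_1,f_2,\mathrm if_2,\dots$. Its residual is at least $G/(4R)$. It is again minimizing up to negligible errors. Indeed, $\Lt_R(\mathrm if_j)=\Lt_R(f_j)$, and the first $2(j-1)$ vectors span the complex span of $f_1,\dots,f_{j-1}$.

Lemma \ref{lem:penalty} provides a matrix $\Pi$ of negligible norm. By \eqref{eq:model}, the functional is bounded below by a multiple of $R^{-4}\asymp L^{-12}$. So Lemma \ref{lem:dilation} applies with $\nu=L^{-20}$. We set
\[
A=\tfrac14\widehat A\oplus0,\qquad B=\tfrac14\widehat B\oplus0\qquad\text{on }\R^{2N}\oplus\R^{n-2N}.
\]
These are contractions. The blocks $K_a$ change the commutator by $O(L^{-10})$, so \eqref{eq:model} gives $\norm{[A,B]}\asymp R^{-2}$. Deleting $K_a$ and $E_a$ leaves two real diagonal matrices, so $\J_*\lesssim R^{-2}$. The constants in these two estimates are absolute.

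\emph{Step 2.} Consider a run with $\ep=0$. By Lemma \ref{lem:dilation}(b), the zeros of $\Lt$ are exactly the unit vectors of the summand $\R^{n-2N}$. The run therefore exhausts this summand first. By Lemma \ref{lem:dilation}(c), it next exhausts the auxiliary copy of $\R^N$. By Lemma \ref{lem:dilation}(a) and Lemma \ref{lem:penalty}, its last $N$ vectors are then $f_1,\mathrm if_1,f_2,\mathrm if_2,\dots$, up to signs.

Looking only at the first block of their residual vectors, we get $\res(U)\ge G/(16R)$. By \eqref{eq:Jres},
\[
\J(U)\gtrsim G^2/R^2\asymp L^{-4-2\kappa}\asymp n^{-2/3-\kappa/3}.
\]
In particular, $\J(U)\ge2n^{-2/3-\kappa}$ for large $n$.

\emph{Step 3.} Suppose that no $\ep_0$ exists. Then there are inputs tending to $(A,B)$, tolerances tending to $0$, and corresponding runs $V^{(k)}$ that violate \eqref{eq:lower}. Passing to a subsequence, $V^{(k)}$ converges to some $V$. The constraints force $V\in{\rm O}(n)$, so the polar factors converge to $V$ as well.

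The projections onto $\{v_1^{(k)},\dots,v_{j-1}^{(k)}\}^\perp$ converge. Hence every unit vector orthogonal to $v_1,\dots,v_{j-1}$ is a limit of vectors that are feasible at step $j$. It follows that $V$ is a run for $(A,B)$ with $\ep=0$. By continuity, $\J(V)\le n^{-2/3-\kappa}$, which contradicts Step 2.
\end{proof}

\begin{remark}
Multiplying $A$ and $B$ by $s>0$ changes neither the runs nor the ratios $\J(U)/\norm{[A,B]}$ and $\J(U)/\J_*$. Thus the loss of a factor $n^{1/3-o(1)}$ occurs for arbitrarily small commutators in each large dimension. In \cite{LLY}, it is suggested to take $\ep$ of the order of $n^{3/2}$ times the distance to a commuting pair, or larger. For small $s$, a tolerance of that order lies below $\ep_0$, so Theorem \ref{thm:exact} applies to it.
\end{remark}

In the other direction, the loss is never worse than polynomial. The proof is given in \ref{app:upper}.

\begin{proposition}\label{prop:upper}
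For all $A,B\in{\rm S}(n)$, every run with $\ep=0$ satisfies $\J(U)\le14n^3\J_*$ and $\J(U)\le Cn^3\norm{[A,B]}$, where $C$ is absolute.
\end{proposition}

\subsection{Relaxed orthogonality}\label{sec:relaxed}

For $\ep>0$, a new vector may lower its cost by leaning toward an earlier one. We arrange for this to happen along the edges of a tree. The matrix $V$ then contains an essentially Toeplitz bidiagonal block with an exponentially small singular value, a phenomenon familiar from the study of pseudospectra \cite{RT}.

\begin{theorem}\label{thm:relaxed}
There is an absolute constant $d_0$ such that for every $\ep\in(0,2)$ and every integer $d\ge d_0$, there exist $n\le3(6/\ep)^d$ and $A,B\in{\rm S}(n)$ with
\[
\norm A,\norm B\le1,\qquad\norm{[A,B]}\le d^{-1/2},\qquad\J_*\le d^{-1},
\]
for which every run of VJD with tolerance $\ep$ satisfies $\J(U)\ge1/100$.
\end{theorem}

\begin{proof}
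Let $d\ge6$ and set
\[
c=1-\ep/2,\qquad s=\sqrt{1-c^2},\qquad k=\lceil2/s^2\rceil,\qquad\beta=s\sqrt k\in[\sqrt2,\sqrt3),\qquad h=1/d.
\]
Note that $3\le k\le6/\ep$. The squared distance from a unit vector $v$ to the unit sphere of a subspace with projection $Q$ is $2-2\norm{Qv}$. So the constraint in \eqref{eq:OPj} says that the projection of $v$ onto $\spn\{v_1,\dots,v_{j-1}\}$ has norm at most $s$.

\emph{Step 1.} We define the matrices. Consider the tree of words $\omega=(\omega_1,\dots,\omega_g)$ with letters in $\{0,\dots,k-1\}$ and generation $0\le g\le d$. The parent $\omega^-$ is obtained by deleting the last letter. Put
\[
x_\omega=gh+\sum_{i=1}^g\omega_i\eta^i,\qquad\pi_\omega=2c^2h\,x_\omega.
\]
We choose $\eta>0$ so small that the following hold:
\begin{enumerate}[(i)]
\item $gh\le x_\omega<gh+h/2$ in generation $g$, and in particular $x_\omega\in[0,2]$;
\item for $g\ge1$, the parent $\omega^-$ is the only word $\omega'$ that minimizes $|x_\omega-h-x_{\omega'}|$, and the minimum is less than $h$;
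\item the numbers $c^2x_\omega+s^2x_{\omega^-}$ are distinct within each generation $g\ge1$.
\end{enumerate}
For (ii), note that $|x_\omega-h-x_{\omega^-}|\le k\eta^g$. For small $\eta$, every other word of generation $g-1$ is at distance at least $\eta^{g-1}/2$ from $x_{\omega^-}$, and the other generations are at distance at least $h/2$. For (iii), compare the first letters at which two words differ.

With $X={\rm diag}(x_\omega)$ and $F={\rm diag}(\sqrt{\pi_\omega})$, define
\[
A_0=\begin{bmatrix}X-3I&0\\0&X+I\end{bmatrix},\qquad B_0=\begin{bmatrix}0&F\\F&0\end{bmatrix},\qquad(A,B)=\tfrac13(A_0,B_0).
\]
The size is $n\le3k^d$. Since $\norm F^2\le4h$ and $\norm{[A_0,B_0]}=4\norm F$, the norm bounds hold. Comparison with $(A,0)$ gives $\J_*\le h$. The pairs $(A,B)$ and $(A_0,B_0)$ have the same runs, so we work with the latter.

\emph{Step 2.} We determine all runs. The coordinates are indexed by two copies of the tree. For a unit vector $v$, let $m_i=v_i^2$, and let $p$ be the mass of $m$ on the first copy. Define
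\[
\Phi(m)=\sum_im_i\pi_i+\min_{y,y'\in\R}\Big(\sum_{i\in\text{copy }1}m_i(x_i-y)^2+\sum_{i\in\text{copy }2}m_i(x_i-y')^2\Big)+p(1-p).
\]
All three terms are concave in $m$. The spectra of the two blocks of $A_0$ are at distance at least $2$. So the variance of $A_0$ in $v$ is at least the middle term plus $4p(1-p)$. Moreover,
\[
\ip v{B_0^2v}=\sum_im_i\pi_i,\qquad\ip v{B_0v}^2\le16h\,p(1-p)\le3p(1-p).
\]
Thus $\Lt(v)\ge\Phi(m)$, with equality if $v$ is supported on one copy.

Suppose that the vectors selected so far span a coordinate subspace, and call its indices \emph{used}. Let $g$ be the smallest generation with an unused index, and suppose that no later generation contains a used index. The feasible $m$ are the probability vectors with mass at most $s^2$ on the used indices. They form a polytope with vertices $e_j$ and $c^2e_j+s^2e_i$, where $j$ is unused and $i$ is used. We have $\Phi(e_j)=\pi_j$, and
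\[
\Phi(c^2e_j+s^2e_i)=
\begin{cases}
\pi_j+c^2s^2\big((x_j-x_i-h)^2-h^2\big),&i,j\text{ in the same copy},\\
c^2\pi_j+s^2\pi_i+c^2s^2,&\text{otherwise}.
\end{cases}
\]
The second value exceeds $\pi_j$, because $\pi_j\le4c^2h<c^2$.

If $j$ has generation greater than $g$, all these values are at least $c^2h^2(2g+1)$. By (i), this exceeds $\pi_{j'}$ for every $j'$ of generation $g$. So an optimal vertex has $j$ in generation $g$. By (ii), it equals $c^2e_j+s^2e_{j^-}$ if $g\ge1$, and it equals $e_j$ if $g=0$. These vertices are supported on one copy, so $\Lt$ and $\Phi$ have the same minimum.

By concavity, every minimizer of $\Phi$ is a convex combination of optimal vertices. A combination involving both copies is strictly worse, because of the term $p(1-p)$. A nontrivial combination within one copy is strictly worse by (iii), since mixing distributions with different means adds variance. Hence the next vector is $\pm e_j$ if $g=0$, and $\pm ce_j\pm se_{j^-}$ otherwise. The hypotheses on the used indices persist, so this describes the whole run.

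Let $V_0$ be the matrix on one tree with $V_0e_\varnothing=e_\varnothing$ and $V_0e_\omega=ce_\omega+se_{\omega^-}$. The signs can be removed recursively from the roots. Thus $V$ is obtained from $V_0\oplus V_0$ by changing the signs of rows and columns and by permuting columns. These operations commute with taking the polar factor, and row signs commute with $A$. If $U_0$ is the polar factor of $V_0$, it follows that
\begin{equation}\label{eq:column}
\J(U)\ge\tfrac19\min_{\lambda\in\R}\norm{(X-\lambda)u}^2,\qquad u:=U_0e_\varnothing.
\end{equation}

\emph{Step 3.} We show that $u$ has mass at both ends of the tree. Let $\varphi_g$ be the normalized indicator vector of generation $g$. The span of $\varphi_0,\dots,\varphi_d$ is invariant under $V_0$ and $V_0^T$. The restriction $M$ of $V_0$ to it is given by
\[
M\varphi_0=\varphi_0,\qquad M\varphi_g=c\varphi_g+\beta\varphi_{g-1}\quad(1\le g\le d),
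\]
and $U_0$ restricts to the polar factor of $M$. With $|M|=(M^TM)^{1/2}$, the bound $\norm M<3$ gives
\begin{equation}\label{eq:root}
\ip{\varphi_0}u=\ip{M\varphi_0}{U_0\varphi_0}=\ip{\varphi_0}{|M|\varphi_0}\ge\norm{M\varphi_0}^2/\norm M>1/3.
\end{equation}

The matrix $M$ is the sum of a diagonal contraction and $\beta$ times a shift. So all its singular values but one are at least $\sqrt2-1$. The vectors
\[
\psi=\varphi_0+\sum_{g=1}^d(-1)^gc^{g-1}\beta^{-g}\varphi_g,\qquad\zeta=\sum_{g=0}^d(-c/\beta)^{d-g}\varphi_g
\]
have norms in $[1,\sqrt2]$ and satisfy $\norm{M\psi},\norm{M^T\zeta}\le2^{-d/2}$. After normalization and up to signs, they are therefore within $O(2^{-d/2})$ of the right and left singular vectors for the smallest singular value. The polar factor maps the right singular vector to the left one. Hence
\[
|\ip u\zeta|/\norm\zeta=|\ip{\varphi_0}\psi|/\norm\psi+o(1)\ge2^{-1/2}-o(1)
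\]
as $d\to\infty$, uniformly in $\ep$.

The vector $\zeta$ has mass $o(1)$ on the generations $g<d-\sqrt d$. So $u$ has mass at least $1/2-o(1)$ on the words with $x_\omega\ge1-d^{-1/2}$. By \eqref{eq:root}, it has mass at least $1/9$ at $x_\varnothing=0$. Consequently,
\[
\min_\lambda\norm{(X-\lambda)u}^2\ge\min_{\lambda\in[0,1]}\Big(\frac{\lambda^2}9+\frac{(1-\lambda)^2}2\Big)-o(1)=\frac1{11}-o(1).
\]
By \eqref{eq:column}, $\J(U)\ge1/99-o(1)$, which proves the theorem.
\end{proof}

\section{Conclusion}

We have shown that vector-wise joint diagonalization with globally solved subproblems does not attain the estimate \eqref{eq:KS} for any fixed tolerance $\ep\in[0,2)$. For $\ep=0$, the worst-case ratio $\J(U)/\J_*$ lies between $n^{1/3-o(1)}$ and $14n^3$, and no dimension-free error bound can have an exponent above $1/3$ in the commutator (Theorem \ref{thm:exact} and Proposition \ref{prop:upper}). For fixed $\ep>0$, the error need not tend to zero with the commutator (Theorem \ref{thm:relaxed}). Both failures occur with exact minimizers, so solving the subproblems more accurately cannot remove them.

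Several questions remain open. We do not know the exact exponent of the worst-case ratio for $\ep=0$, or whether in that case the error tends to zero with the commutator uniformly in $n$. The threshold $\ep_0$ in Theorem \ref{thm:exact} is not explicit, and our results do not cover tolerances such as $\ep=1/n$ that decay polynomially with the dimension. We have also not analyzed implementations that accept local minimizers found from random starting points.

\appendix
\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\begin{proof}
Let $(A_1',A_2')$ be any commuting Hermitian pair, with a common orthonormal eigenbasis $(g_i)$ and eigenvalue pairs $x_i\in\R^2$. Put $\eta^2=\sum_a\norm{A_a-A_a'}^2$. By the definition of $\J_*$ and by Theorem \ref{thm:KS}, it suffices to prove $\J(U)\le14n^3\eta^2$.

Let $P_d$ be the projection onto the span of the last $d$ vectors of the run. Let $m_d=\Lt(v_{n-d+1})$ be the minimum of $\Lt$ on that span, and let
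\[
w_d=\sum_a\norm{P_d^\perp A_aP_d}_{\rm F}^2=\tfrac12\sum_a\norm{[A_a,P_d]}_{\rm F}^2.
\]
We test the minimum with the real and imaginary parts of the vectors $P_dg_i$. Since $A_aP_d-P_dA_a'=[A_a,P_d]+P_d(A_a-A_a')$, this gives
\[
d\,m_d\le\sum_{i,a}\norm{(A_a-x_{i,a})P_dg_i}^2=\sum_a\norm{A_aP_d-P_dA_a'}_{\rm F}^2\le\big(\sqrt{2w_d}+\sqrt d\,\eta\big)^2.
\]

Passing from $P_d$ to $P_{d-1}$ adds to $w_d$ only squared off-diagonal entries in the row of $v_{n-d+1}$. So $w_{d-1}\le w_d+m_d$, and $w_n=0$. For $s_d=((d+1)(d+2)w_d)^{1/2}$, these bounds give
\[
s_{d-1}^2\le s_d^2+2\sqrt{2n}\,\eta s_d+2n^2\eta^2.
\]
Summing, we see that $s=\max_ds_d$ satisfies $s^2\le2\sqrt2\,n^{3/2}\eta s+2n^3\eta^2$. Hence $s^2\le12n^3\eta^2$. Bounding the operator norm by the Frobenius norm, we conclude that
\[
\J(U)\le\sum_{d=1}^nm_d\le\sum_{d=1}^n\Big(\frac{4s^2}{d(d+1)(d+2)}+2\eta^2\Big)\le s^2+2n\eta^2\le14n^3\eta^2.\qedhere
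\]
\end{proof}

\end{document}
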